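# Global stability of Fair dual congestion control up to the Hopf bifurcation, for round-trip times within 25% of their average

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Fair dual congestion control algorithm on a single bottleneck, with any number of users and any weighted α-fair allocation. For two Proportionally fair users, Abuthahir and Raina gave evidence that local stability is lost through a super-critical Hopf bifurcation. That is a statement about small perturbations, and it does not exclude large oscillations below the critical gain. We exclude them whenever every round-trip time lies within 25% of the throughput-weighted average. Under this assumption, the equilibrium is globally asymptotically stable if and only if the gain is at most its Hopf value. Slightly above that value, every solution tends to the equilibrium or to the small limit cycle. For two users, the assumption allows delay ratios up to 5/3 with Proportional fairness, and up to 3/2 with TCP fairness. The result extends Wright's conjecture, with the exact threshold, to this class of heterogeneous delays. The proof is not computer-assisted.

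## 1. Introduction

In a dual congestion control algorithm, a link adjusts its price according to the gap between its load and its capacity. Each user's response reaches the link one round-trip time later, so the equilibrium becomes unstable when the gain is too large. A designer needs to know the critical gain, and how the system behaves near it.

Kelly [10] describes the Fair dual algorithms and gives conditions for their local stability. With one delay, Raina [13] showed that the Hopf bifurcation is super-critical. Abuthahir and Raina [1] considered two delays. For Proportional fairness, they computed the first Lyapunov coefficient and read its sign from a plot; an instance of the equivalent logistic equation appears in [14]. For TCP fairness, they found sub-critical examples numerically. These analyses are local. They do not say whether a locally stable link recovers from a large disturbance.

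The Fair dual is equivalent to a delayed logistic equation, with a non-dimensional gain $r$ defined in Section 2. With one delay, Wright [18] proved global stability for $r\le 3/2$ and conjectured it up to the Hopf value $\pi/2$. The conjecture was settled by the computer-assisted work of Bánhelyi, Csendes, Krisztin and Neumaier [3], and of van den Berg and Jaquette [4]. See [5] for recent work on other non-linearities with one delay.

With several delays, the global conditions that we know of are only sufficient. They include the $3/2$ condition on the largest delay (see [11]), and the condition $r<1/2$ obtained in [17] for an equivalent model of the Rate Control Protocol. For two Proportionally fair users with delay ratio $5/3$, these give $r\le1.2$ and $r<0.5$, while the Hopf value is $1.700\ldots$

We close this gap for round-trip times within 25% of their weighted average (Theorem 1). The threshold depends on the whole distribution of the delays. The proof first reduces the dynamics to periodic solutions, in the spirit of the planar arguments of [9, 12, 15]. It then bounds their period, and excludes them by an inequality between the Fourier coefficients of a function and those of its logarithm. This inequality adds remainder terms to a special case of a Hardy space inequality of Badreddine [2, Lemma 2.7], whose counterpart on the line is due to Gérard and Lenzmann [7]. We do not use the results of [3, 4].

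Section 2 describes the models. Section 3 locates the loss of local stability. Section 4 contains the main theorem, and Section 5 summarizes it and its limitations. The non-linear estimates are in the Appendix.

## 2. Models

### 2.1 Fair dual with several delays

Users $j=1,\dots,N$, with round-trip times $\tau_j>0$ and weights $w_j>0$, share a link of capacity $C$. The price satisfies
$$
\frac{d}{dt}p(t)=\eta\kappa\,p(t)\Big(\sum_{j=1}^N\Big(\frac{w_j}{p(t-\tau_j)}\Big)^{1/\alpha}-C\Big). \tag{1}
$$
Here $\kappa>0$ is the gain, $\alpha>0$ sets the fairness, and $\eta>0$ is the bifurcation parameter. Initial histories are continuous and positive. Proportional fairness is the case $\alpha=w_j=1$, and TCP fairness is the case $\alpha=2$, $w_j=\tau_j^{-2}$.

At the equilibrium price $p^*$, user $j$ receives the fraction $\pi_j=w_j^{1/\alpha}/\sum_i w_i^{1/\alpha}$ of the capacity. The average round-trip time is $\overline T=\sum_j\pi_j\tau_j$. Unless stated otherwise, we assume that
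$$
\tfrac34\,\overline T\le\tau_j\le\tfrac54\,\overline T\qquad\text{for all }j. \tag{H}
$$

### 2.2 Non-dimensional form

Let $s$ take the value $\tau_j/\overline T$ with probability $\pi_j$, and write $\mathbf E$ for the average over $s$. Put
$$
x(t)=e^{y(t)}=\big(p^*/p(\overline Tt)\big)^{1/\alpha},\qquad r=\eta\kappa C\overline T/\alpha .
$$
Then (1) becomes
$$
y'(t)=-r\,\mathbf E\big[e^{y(t-s)}-1\big],\qquad \mathbf Es=1,\qquad \tfrac34\le s\le\tfrac54 . \tag{2}
$$
Our proofs apply to every such distribution of $s$, discrete or not. For a concave function $\varphi$, comparison with its chord gives
$$
\mathbf E\varphi(s)\ge\tfrac12\big(\varphi(\tfrac34)+\varphi(\tfrac54)\big). \tag{3}
$$
All decimal bounds below come from evaluating elementary functions and rounding in the safe direction.

## 3. Local stability analysis

The characteristic function of (2) is $\Delta(\lambda)=\lambda+r\mathbf Ee^{-\lambda s}$. Put $X=s-1$ and
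$$
\mathcal C(\xi)=\mathbf E\cos\xi s,\qquad \mathcal S(\xi)=\mathbf E\sin\xi s,\qquad \mathbf Ee^{i\xi X}=c(\xi)+id(\xi).
$$
For $0\le\xi\le4\pi$,
$$
\cos(\xi/4)\le c(\xi)\le1,\qquad |d(\xi)|\le \xi^3/1536. \tag{4}
$$
For the second bound, interpolate $\sin(\xi t/4)$ on $[-1,1]$ at $0,\pm\sqrt3/2$. The interpolant is a multiple of $t$, the error is at most $(\xi/4)^3/24$, and $\mathbf EX=0$.

For $\xi<2\pi$, write $c+id=\rho e^{i\varepsilon}$ with $|\varepsilon|<\pi/2$. Then
$$
\mathcal C+i\mathcal S=\rho\, e^{i(\xi+\varepsilon)},\qquad |\varepsilon(\xi)|\le\frac{\xi^3}{1536\cos(\xi/4)}. \tag{5}
$$
The function $\rho$ is non-increasing there, since $\rho^2=\mathbf E\cos\xi(X-X')$ for an independent copy $X'$ of $X$.

The function $\mathcal C$ decreases strictly on $[0,4\pi/5]$, and by (5) it is negative on $[4\pi/5,4\pi/3]$. Let $\omega_c$ be its only zero in $[0,4\pi/3]$, and set
$$
r_c=\frac{\omega_c}{\mathcal S(\omega_c)}=\frac{\omega_c}{\rho(\omega_c)},\qquad \eta_c=\frac{\alpha r_c}{\kappa C\overline T}.
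$$
Since $|\varepsilon|\le0.00275$ on $[0,1.574]$,
$$
1.568<\omega_c<1.574,\qquad \omega_c\le r_c<1.705 . \tag{6}
$$

Write $\Delta'(i\omega_c)=\Phi_1+i\Phi_2$ at $r=r_c$, so that
$$
\Phi_1=1-r_c\mathbf E[s\cos\omega_cs],\qquad \Phi_2=r_c\mathbf E[s\sin\omega_cs].
$$
By (6), $0.922\le\mathbf E[s\sin\omega_cs]\le1$. Also
$$
\mathbf E[s\cos\omega_cs]=\mathbf E[X(\cos\omega_cs-\cos\omega_c)]\in[-\omega_c/16,\,0].
$$
Hence $q_c=\Phi_1/\Phi_2$ satisfies
$$
\frac12<\frac1{1.705}\le q_c\le\frac{1/1.568+1.574/16}{0.922}<\frac45 . \tag{7}
$$

**The threshold.** A root with $\operatorname{Re}\lambda\ge0$ has $|\lambda|\le r$, and there is no such root when $r$ is small. A root $i\xi$ with $\xi>0$ requires $\mathcal C(\xi)=0$ and $\xi=r\mathcal S(\xi)$. Thus all roots have negative real part for $r<r_c$. At $r=r_c$, the only exceptions are the simple roots $\pm i\omega_c$, and
$$
\operatorname{Re}\frac{d\lambda}{dr}=\frac{\omega_c\Phi_2}{r_c(\Phi_1^2+\Phi_2^2)}>0 .
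$$
So a root enters the half-strip $\operatorname{Re}\lambda>0$, $0<\operatorname{Im}\lambda<4\pi/3$. It cannot leave as $r$ increases: $\Delta>0$ on the lower side, $\operatorname{Im}\Delta>0$ on the upper side, and the left side carries a root only at $r=r_c$. The equilibrium is therefore unstable for every $r>r_c$.

**A frequency inequality.** For $\omega>0$ and $k\ge1$, define
$$
h_k=\frac r\omega\big(\mathcal S(k\omega)+i\,\mathcal C(k\omega)\big).
$$
For $q\in\{\frac12,\frac45\}$, the function $\mathcal S(\xi)-q\mathcal C(\xi)-\xi/r_c$ is concave on $[1.14,1.705]$, because $0<\xi s-\arctan q<\pi$. It vanishes at $\omega_c$, with derivative $(q-q_c)\Phi_2/r_c$. By (7), for $r\le r_c$,
$$
\operatorname{Re}h_1-q\operatorname{Im}h_1\le1\quad\text{if}\quad
\begin{cases}q=\frac45\text{ and }1.14\le\omega\le\omega_c,\ \text{ or}\\[2pt] q=\frac12\text{ and }\omega_c\le\omega\le1.705.\end{cases} \tag{8}
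$$

## 4. Hopf bifurcation analysis

**Theorem 1.** *Consider (1) with any $N$, $\alpha$ and weights, and assume (H).*

1. *The equilibrium $p^*$ is globally asymptotically stable if and only if $\eta\le\eta_c$.*
2. *The Hopf bifurcation at $\eta_c$ is super-critical. For all $\eta>\eta_c$ sufficiently close to $\eta_c$, every positive solution tends either to $p^*$ or to the bifurcating limit cycle, whose amplitude is $O(\sqrt{\eta-\eta_c})$.*

### 4.1 Small solutions

We use the center manifold and Hopf theorems in the following form [6, Chapters IX and X]. Suppose that, at $r=r_c$, the only characteristic roots of a smooth retarded equation $y'=\mathcal G(y_t,r)$ in the closed right half-plane are a simple pair $\pm i\omega_c$, crossing to the right with positive speed. With $\psi(\theta)=e^{i\omega_c\theta}$, define $c_1$ by
$$
\begin{aligned}
\Delta'(i\omega_c)\,c_1={}&\tfrac12D^3\mathcal G(\psi,\psi,\bar\psi)+D^2\mathcal G\big(\Delta(0)^{-1}D^2\mathcal G(\psi,\bar\psi),\psi\big)\\
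&+\tfrac12D^2\mathcal G\big(\psi^2\Delta(2i\omega_c)^{-1}D^2\mathcal G(\psi,\psi),\bar\psi\big).
\end{aligned}
$$

- If $\operatorname{Re}c_1<0$, the equilibrium is asymptotically stable at $r_c$. For $r$ slightly larger, there is a stable cycle of amplitude $O(\sqrt{r-r_c})$. Every solution that stays in a fixed small neighborhood of the equilibrium then tends to the equilibrium or to this cycle.
- If $\operatorname{Re}c_1>0$, cycles exist for $r$ slightly below $r_c$.

Evaluate $h_2$ at $(\omega_c,r_c)$. For (2), we have $\Delta(0)=r_c$ and $\Delta(2i\omega_c)=i\omega_c(2-h_2)$, so
$$
c_1=\frac{i\omega_c}{\Phi_1+i\Phi_2}\Big(\frac12-1+\frac{h_2}{2(2-h_2)}\Big)=-\frac{i\omega_c}{\Phi_1+i\Phi_2}\cdot\frac{1-h_2}{2-h_2}.
$$
Since $\Phi_2>0$, the number $-\operatorname{Re}c_1$ has the sign of
$$
Q=|1-h_2|^2+1-\operatorname{Re}h_2+q_c\operatorname{Im}h_2 . \tag{9}
$$
Under (H), $|h_2|=\rho(2\omega_c)/\rho(\omega_c)\le1$, and $|\operatorname{Re}h_2|\le0.04$ by (5) and (6). Hence $Q\ge1-0.04-0.8>0$, and the bifurcation is super-critical.

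### 4.2 Solutions of arbitrary size

Call a bounded function $y$ on $\mathbb R$ *recurrent* if $y(\cdot+t_n)\to y$ locally uniformly along some sequence $t_n\to+\infty$, and along some sequence $t_n\to-\infty$. The Appendix proves the following.

**Proposition 2.** *Under (H), and for $0<r\le r_c$, the only recurrent solution of (2) is $y=0$.*

*Proof of Theorem 1.* Since $y'<r$, every solution eventually satisfies $x(t-s)\ge e^{-5r/4}x(t)$. Thus $y'\le r(1-e^{-5r/4}x)$, and $\limsup x\le e^{5r/4}$. Then eventually $y'\ge-K$, where $K=re^{5r/4}$. The same argument gives $\liminf x\ge e^{-5K/4}$. So solutions are ultimately bounded, uniformly for $r\le2$.

Let $r\le r_c$. The locally uniform limits of $y(\cdot+t_n)$, with $t_n\to\infty$, form a compact, translation-invariant set of solutions on $\mathbb R$. This set contains a minimal set, whose members are recurrent. By Proposition 2, it contains $0$. Since $0$ is locally asymptotically stable, $y(t)\to0$. Together with the instability for $r>r_c$, this proves part 1.

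For part 2, Section 4.1 reduces the claim to showing that $\limsup_{t\to\infty}|y(t)|\to0$ as $r\downarrow r_c$, uniformly over solutions. If this failed, translation and passage to the limit would give a bounded solution on $\mathbb R$, at $r=r_c$, with $y(0)\ne0$. Its limits as $t_n\to-\infty$ again include a recurrent solution, which must be $0$. Stability of $0$ then forces $y(0)=0$, a contradiction. ∎

### 4.3 Proportional fairness

For two users with $\tau_1\le\tau_2$, put $\phi=\pi(\tau_2-\tau_1)/(2(\tau_1+\tau_2))$. Then $\omega_c=\pi/2$ and $r_c=\pi/(2\cos\phi)$. Assumption (H) reads $\tau_2/\tau_1\le5/3$. In this range, Theorem 1 says that the equilibrium is globally asymptotically stable if and only if
$$
\eta\kappa C(\tau_1+\tau_2)\cos\phi\le\pi .
$$
This is the local condition of [1, 16], with its boundary included.

For larger ratios we obtain only the local conclusion of [1], which (9) confirms without a plot. Imaginary roots have the form $ik\pi/2$ with $k$ odd, and $k=\pm1$ cross first because $|\cos k\phi|<k\cos\phi$ for odd $k\ge3$. Here $h_2=i\beta$ with $\beta=-\cos2\phi/\cos\phi$, and $q_c=\frac2\pi(1+\phi\tan\phi)$. So $Q=2+\beta^2+q_c\beta$. This is positive, because $\beta<0$ implies $\phi<\pi/4$ and hence $q_c<2$.

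Theorem 1 is false without some restriction on the delays, even for Proportional fairness. Take five users with delay $\tau$ and two with delay $3\tau$. With $\theta=\xi\tau/\overline T$,
$$
7\mathcal C=\cos\theta\,(8\cos^2\theta-1),\qquad 7\mathcal S=\sin\theta\,(3+8\cos^2\theta).
$$
The first zero of $\mathcal C$ has $\cos\theta=1/\sqrt8$. No later zero has a larger value of $\mathcal S$, so it gives the first crossing. There $h_2\approx1.326-0.702i$ and $q_c\approx3.54$, so $Q<-2$. Limit cycles then coexist with the stable equilibrium.

### 4.4 TCP fairness

For two users, $\overline T=2\tau_1\tau_2/(\tau_1+\tau_2)$, and (H) reads $\tau_2/\tau_1\le3/2$. In this range the TCP fair algorithm is also globally stable up to and including its Hopf point. The sub-critical example in [1] has delay ratio about $2.7$.

## 5. Contributions

On a single bottleneck, with round-trip times within 25% of their weighted average, the Hopf value of the gain is the exact global stability threshold of the Fair dual algorithm. Exceeding it slightly leaves only small oscillations, whatever the initial state. The table lists cases in which the assumption holds.

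| Users | Fairness | Delays covered |
|---|---|---|
| Two | Proportional | $\tau_{\max}/\tau_{\min}\le5/3$ |
| Two | TCP | $\tau_{\max}/\tau_{\min}\le3/2$ |
| Any number | Any weighted α-fair | (H); in particular $\tau_{\max}/\tau_{\min}\le5/4$ |

We do not claim that 25% is optimal. The global question remains open for two Proportionally fair users with delay ratio above $5/3$. The Delay dual algorithm and multi-link networks are not covered.

## Appendix

We prove Proposition 2. Assume throughout that (H) holds, that $r\le r_c$, and that $y\not\equiv0$ is a recurrent solution of (2). Note that a recurrent function which is monotone on a half-line is constant.

Put $f=e^y-1$ and
$$
v(t)=y(t)-r\,\mathbf E\int_{t-s}^tf(t')\,dt' . \tag{10}
$$
Differentiating gives the first identity below, and integrating that over $[t-s,t]$ gives the second:
$$
v'=-rf,\qquad y(t)=\mathbf Ev(t-s). \tag{11}
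$$
The function $v$ is recurrent and non-constant, so $y$ changes sign on every half-line. Set
$$
a=\sup f>0,\qquad b=-\inf f\in(0,1),\qquad m=-\inf y=-\log(1-b).
$$
By (2), $-ra\le y'\le rb$. A *semicycle* is a maximal interval on which $y\neq0$.

### Amplitude bounds

**Result I.** *We have $a\le1.3$, $b\le0.826$ and $m\le1.743$. If $r\le1.62$, then $m\le1.38$. Moreover, $r>3/2$.*

*Proof.* We adapt Wright's estimates [18] to the variable $v$. By (11), $\inf v\le y\le\sup v$. These bounds on $v$ may be computed at its critical points, which are the zeros of $y$. At such a zero $t$, we have $-rbt'\le y(t-t')\le rat'$ for $t'\ge0$. So (10) gives
$$
\log(1+a)\le\mathbf E\int_0^{rs}\min(b,1-e^{-bt})\,dt,\qquad m\le\mathbf E\int_0^{rs}\min(a,e^{at}-1)\,dt. \tag{12}
$$
The right sides increase with $r$, $a$ and $b$. Let $R\ge\max(r,3/2)$, $b_0\ge b$ and $a_0\ge a$. Using (3) for the first bound,
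$$
\log(1+a)\le R-\frac{1-e^{-Rb_0}\cosh(Rb_0/4)}{b_0},\qquad m\le Ra_0+1-\frac{(1+a_0)\log(1+a_0)}{a_0}.
$$
We apply these in turn.

| $R$ | $b_0$ | $\log(1+a)\le$ | $a_0$ | $m\le$ | $b\le$ |
|---|---|---|---|---|---|
| 1.705 | 1 | 0.904 | 1.47 | 1.99 | 0.864 |
| 1.705 | 0.864 | 0.832 | 1.3 | 1.743 | 0.826 |
| 1.62 | 0.826 | 0.745 | 1.11 | 1.38 | 0.749 |

Now suppose that $r\le3/2$. Replace $r$ by $3/2$ in (12), and split both integrals at $t=1$. This gives $m\le\Theta(a)$ and $\log(1+a)\le-\Theta(-b)$, where
$$
\Theta(\xi)=\frac\xi2+\frac{e^\xi-1-\xi}{\xi}.
$$
Let $\Xi(\xi)=\log\frac{3+\xi}{3-2\xi}$. For $0<|\xi|\le1.3$,
$$
\Theta'=1+\frac\xi3+\frac{\xi^2}8+\frac{\xi^3}{30}+\dots<1+\frac\xi3+\frac{2\xi^2}9\le\frac1{1-\xi/3-2\xi^2/9}=\Xi' .
$$
Hence $m<\Xi(a)$ and $\log(1+a)<-\Xi(-b)$. These say that $1/b>1/a+1/3$ and $1/a>1/b-1/3$, a contradiction. ∎

### Reduction to a periodic solution

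**Result II.** *The solution $y$ is periodic. Its minimal period $P$ consists of two semicycles, each longer than $5/4$.*

*Proof. Step 1: some semicycle has length at least $5/4$.* Suppose not. On each semicycle, the maximum of $|y|$ is attained at a point $t^*$ within $5/8$ of a zero. The function $Z(t)=\mathbf Ex(t-s)$ satisfies
$$
y'=r(1-Z),\qquad Z(t^*)=1,\qquad -ra\le Z'/Z\le rb .
$$
So, at distance $t$ from $t^*$ in either direction, $|y|$ falls at rate at most $r(e^{rbt}-1)$ on a positive semicycle. On a negative one, the rate is at most $r(e^{rat}-1)$. Since $5r/8<1.066$,
$$
\log(1+a)\le J(b),\qquad m\le J(a),\qquad J(\xi)=\int_0^{1.066}(e^{\xi t}-1)\,dt .
$$
By convexity, $J(\xi)\le0.838\,\xi$ on $[0,1]$. As $0.838\cdot0.826<\log2$, we get $a<1$. Therefore
$$
\frac a{1+a/2}<\log(1+a)\le b,\qquad \frac b{1-b/2}<m\le a .
$$
These give $1/b<1/a+1/2$ and $1/a<1/b-1/2$, a contradiction.

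*Step 2: a linear statement.* Let $\zeta\not\equiv0$ be recurrent and satisfy
$$
\zeta'(t)=-k(t)\,\mathbf E\zeta(t-s),\qquad 0<k(t)\le3.93 . \tag{13}
$$
We claim that if $\zeta\ge0$ or $\zeta\le0$ on some interval of length $5/4$, then all zeros of $\zeta$ are simple and more than $5/4$ apart.

Suppose first that $\zeta\le0$ on $[-5/4,0]$, and that $\zeta$ takes positive values at arbitrarily small positive times. By (13), $\zeta$ is non-decreasing on $[0,3/4]$, so it is positive on $(0,3/4]$. For $3/4\le t\le5/4$, we have $\zeta(t-s)\le\zeta(3/4)\mathbf 1_{\{s<t\}}$. Hence
$$
\zeta(t)\ge\zeta(\tfrac34)\big(1-3.93\,\mathbf E(\tfrac54-s)\big)=\zeta(\tfrac34)\big(1-3.93/4\big)>0 .
$$
So $\zeta>0$ on $(0,5/4]$. The same observation holds after translation, and with the signs reversed.

Now $\zeta$ cannot keep one weak sign on a right half-line. If it did, it would be eventually monotone, hence constant, hence zero. So under the hypothesis of the claim, the observation applies at some time, and $\zeta$ has no zero on some closed interval of length $5/4$. By recurrence, such intervals occur arbitrarily far in the past. The first zero after such an interval is simple by (13), and the observation applies there again. Induction proves the claim.

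*Step 3: translates.* Let $P$ be the minimal period of $v$, with $P=\infty$ if $v$ is not periodic. By (11), $v$ and $y$ have the same periods. Define
$$
\zeta_0=v',\qquad \zeta_\sigma=\frac{v(\cdot+\sigma)-v}{\sigma}\quad(0<\sigma<P).
$$
These functions are recurrent and non-zero, and they depend continuously on $\sigma$. By (11) and the mean value theorem, each satisfies (13), with $k\le2.3r<3.93$. By Step 2, the following conditions on $\sigma$ are equivalent:

- $\zeta_\sigma$ has no zero on some closed interval of length $5/4$;
- $\zeta_\sigma$ keeps one weak sign on some subinterval of $[0,5/2]$ of length $5/4$.

The first condition is open and the second is closed. They hold at $\sigma=0$ by Steps 1 and 2, so they hold on all of $[0,P)$.

It follows that the zeros $t_n$ of $y$, listed in increasing order, are simple and more than $5/4$ apart. Also, no $\zeta_\sigma$ has a double zero. So the planar curve $(v,v')$ can return to a point only after a multiple of $P$.

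*Step 4: the planar curve.* By (10), the values $v(t_n)$ alternate in sign. Let $\Gamma_n$ be the arc traced by $(v,v')$ on $[t_n,t_{n+1}]$. The arcs $\Gamma_n$ and $\Gamma_{n+2}$ lie in the same half-plane, and each joins points of the $v$-axis on opposite sides of $0$.

If they are disjoint for every $n$, they are nested. Then $|v(t_{n+2})|-|v(t_n)|$ has the same strict sign for all $n$. The successive maxima of $v$ are thus strictly monotone, which contradicts recurrence. So $\Gamma_n$ meets $\Gamma_{n+2}$ for some $n$. By Step 3, $P$ is finite and $t_{n+2}-t_n$ is a multiple of $P$. A period contains at least two semicycles, so $t_{n+2}-t_n=P$. ∎

### A bound on the period

**Result III.** $P\le11/2$.

*Proof.* Let $(0,\ell)$ be a semicycle, preceded by one of length $\ell'$. Choose $Y=\pm y$ to be positive on it. Then
$$
Y'(t)=-r\,\mathbf Eg(Y(t-s)),
$$
where $g(Y)=e^Y-1$ for a positive semicycle and $g(Y)=1-e^{-Y}$ for a negative one.

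The signs of $Y$ give $Y'\ge0$ on $[\frac54-\ell',\frac34]$ and $Y'\le0$ on $[\frac54,\ell]$. Differentiating the equation gives $Y''\le0$ on $[\frac52-\ell',\frac32]$. Put $t_*=(\frac52-\ell')^+$, which is less than $\frac54$. Then $Y(t)/(t-t_*)$ is non-increasing on $(t_*,\ell]$.

We claim that $\ell-t_*\le D$, where $D=5/2$ for a positive semicycle and $D=3$ for a negative one. Suppose not, and translate $t_*$ to $0$, so that $Y>0$ on $(0,D]$. Let
$$
\Lambda(t)=\min\big(D-t,\ (\tfrac45D-1)t\big),
$$
a tent with apex at $5/4$. Let $\gamma>0$ be the minimum of $Y/\Lambda$ on $[\frac54,D)$, attained at $\hat t$. Since $Y(t)/t$ is non-increasing, $Y\ge\gamma\Lambda$ on all of $[0,D]$. Integrating the equation,
$$
\gamma(D-\hat t)=Y(\hat t)>r\int_{\hat t}^D\mathbf Eg\big(\gamma\Lambda(t-s)\big)\,dt . \tag{14}
$$

For $\xi\ge0$ we have $g(\gamma\xi)/\gamma\ge G(\xi)$, with $G$ chosen as follows. For a positive semicycle, $G(\xi)=\xi$. For a negative one, $\gamma\le m/1.75$, and $G(\xi)=(1-e^{-\gamma_0\xi})/\gamma_0$ for any $\gamma_0\ge\gamma$. By Result I, we may take $\gamma_0=0.8$ if $r\le1.62$, and $\gamma_0=1$ otherwise.

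The function $G\circ\Lambda$ is concave. By (3) and (14), $r\bar I(\hat t)<1$, where $\bar I(t)$ is the average over $[t,D]$ of
$$
I(t')=\tfrac12\big[G(\Lambda(t'-\tfrac34))+G(\Lambda(t'-\tfrac54))\big].
$$
The average $\bar I(t)=\int_0^1I(D+\theta(t-D))\,d\theta$ is concave in $t$. So it is at least the smaller of its two end values, and direct integration gives these bounds.

| Case | $\bar I(D)\ge$ | $\bar I(5/4)\ge$ | Range of $r$ |
|---|---|---|---|
| Positive | 1 | 0.775 | $r>1.5$ |
| Negative, $\gamma_0=0.8$ | 0.677 | 0.717 | $1.5<r\le1.62$ |
| Negative, $\gamma_0=1$ | 0.620 | 0.647 | $r>1.62$ |

In each case $r\bar I(\hat t)>1$, a contradiction. The lengths $\ell_\pm$ of the two semicycles therefore satisfy
$$
\ell_+\le\tfrac52+(\tfrac52-\ell_-)^+,\qquad \ell_-\le3+(\tfrac52-\ell_+)^+ .
$$
If $\ell_+\le5/2$, the second inequality gives $P\le11/2$. Otherwise the first gives $P\le5$. ∎

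### An inequality for the harmonics

Let $\omega=2\pi/P$, so that $\omega>1.142$. Let $x_k$ and $y_k$ be the Fourier coefficients of the smooth functions $x=e^y$ and $y$, and put $A_k=|x_k|^2$. Equation (2) gives
$$
x_0=1,\qquad ky_k=h_kx_k\quad(k\ge1). \tag{15}
$$
For real $q$, define
$$
\nu_k=1-\operatorname{Re}h_k+q\operatorname{Im}h_k .
$$
The parameter $q$ plays the role of a Popov multiplier.

**Result IV.** *We have $\omega\le r$, and for every real $q$,*
$$
\begin{aligned}
\big(\nu_1+\tfrac65|h_1-1|^2\big)A_1+\nu_2A_2&+(\nu_3-0.94)A_3\\
&+(\nu_4-0.47)A_4+\sum_{k\ge5}(\nu_k+0.55)A_k\le0 .
\end{aligned} \tag{16}
$$

*Proof. Step 1: an identity.* Put $z=e^{i\omega t}$, and use the normalized inner product on the circle. Let
$$
u=\exp\Big(\frac{y_0}2+\sum_{k\ge1}y_kz^k\Big)=\sum_{n\ge0}u_nz^n .
$$
Then $|u|^2=x$, $\|u\|=1$, $u_0=e^{y_0/2}$ and $u_1=u_0y_1$. Since $z\,du/dz=u\sum_{k\ge1}ky_kz^k$, taking the inner product with $u$ and using (15) gives
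$$
\sum_{n\ge1}n|u_n|^2=\sum_{k\ge1}h_kA_k .
$$
Let $B$ be the backward shift, so that $B^nu=\sum_{j\ge0}u_{n+j}z^j$. Then $\langle B^nu,z^ju\rangle=x_{n+j}$ for $j\ge0$. So $\delta_n=B^nu-x_nu$ is orthogonal to $u$, and $\|\delta_n\|^2=\sum_{j\ge n}|u_j|^2-A_n$. Summing over $n$,
$$
\sum_{k\ge1}(h_k-1)A_k=\sum_{n\ge1}\|\delta_n\|^2 . \tag{17}
$$
Non-negativity of the left side is the special case of [2, Lemma 2.7] mentioned in Section 1. Since $|h_k|\le r/\omega$, it implies $\omega\le r$. The left side is also real, so for every $q$,
$$
\sum_{k\ge1}\nu_kA_k+\sum_{n\ge1}\|\delta_n\|^2=0 . \tag{18}
$$

*Step 2: the mean of $y$.* We show that $0<-y_0<\log(11/6)$. The first inequality is Jensen's.

The range of $y$ has length $L\le0.833+1.743=2.576$. Let $l$ be the affine function with $l(e^\xi)=\xi$ at both ends of this range, and put $W(\xi)=\xi-l(e^\xi)$. Then $W$ is concave and vanishes at both ends.

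Hoeffding's lemma [8] states that $\log\mathbb Ee^V-\mathbb EV\le L^2/8$ for any random variable $V$ with values in an interval of length $L$. Take $V$ supported on the two ends, with $\mathbb Ee^V=e^\xi$. This gives $W_{\max}\le L^2/8$.

In each period, $y$ crosses its range upwards at speed at most $rb$, and downwards at speed at most $ra$. The time average of $W(y)$ is therefore at least
$$
\frac1P\Big(\frac1{ra}+\frac1{rb}\Big)\frac{LW_{\max}}2\ge0.105\,LW_{\max},
$$
by Results I and III. Since $x_0=1$, this average equals $y_0+W(0)$. Hence
$$
-y_0\le\frac{L^2}8(1-0.105L)\le0.6052<\log\frac{11}6 .
$$

*Step 3: the term $n=1$.* Since $\delta_1\perp u$,
$$
\langle\delta_1,1-u_0u\rangle=u_1-x_1u_0=u_0(h_1-1)x_1,\qquad \|1-u_0u\|^2=1-u_0^2 .
$$
The Cauchy–Schwarz inequality and Step 2 give
$$
\|\delta_1\|^2\ge\frac{|h_1-1|^2A_1}{e^{-y_0}-1}\ge\frac65|h_1-1|^2A_1 . \tag{19}
$$

*Step 4: the terms $n\ge2$.* For $j\ge1$, the $j$-th Fourier coefficient of $\delta_n\bar u$ is $x_{n+j}-x_nx_j$. As $|u|^2\le2.3$, Bessel's inequality gives
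$$
2.3\sum_{n\ge2}\|\delta_n\|^2\ge\sum_{n\ge2,\ j\ge1}|x_{n+j}-x_nx_j|^2 .
$$
Keep only the terms with $k=n+j\ge5$. There are $k-2$ of them for each $k$. To each, apply
$$
|U-V|^2\ge\epsilon|U|^2-\frac\epsilon{1-\epsilon}|V|^2,\qquad \epsilon=\frac2{k-2}.
$$
The right side is then at least
$$
2\sum_{k\ge5}A_k-\sum_{\substack{n\ge2,\ j\ge1\\ n+j\ge5}}\frac{2A_nA_j}{n+j-4}.
$$

Group the last sum by the larger index $M=\max(n,j)\ge3$. The product $A_1A_M$ occurs only for $M\ge4$, with coefficient $2/(M-3)\le4/(M-2)$. For $2\le i\le M$, the product $A_iA_M$ has total coefficient at most $4/(M-2)$.

Moreover, $2\sum_{i\ge1}A_i$ is the mean of $f^2$. This is at most $ab$, because $(a-f)(b+f)\ge0$ and $f$ has mean zero. Since $2ab\le2.15$,
$$
2.3\sum_{n\ge2}\|\delta_n\|^2\ge2\sum_{k\ge5}A_k-2.15\sum_{M\ge3}\frac{A_M}{M-2}. \tag{20}
$$
Substituting (19) and (20) in (18) gives (16). ∎

### Choice of the multiplier

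**Result V.** *Let $3/2<r\le r_c$ and $1.142\le\omega\le1.705$. There is a real $q$ such that*
$$
\nu_1+\tfrac65|h_1-1|^2\ge0,\quad \nu_2>0,\quad \nu_3\ge1,\quad \nu_4\ge0.48,\quad \nu_k\ge-0.5\ \ (k\ge5).
$$

*Proof.* Put $\chi=1.53-\omega$, and choose
$$
q=\begin{cases}0.8-2.3\chi,&1.142\le\omega\le1.53,\\ 0.8,&1.53<\omega\le\omega_c,\\ 0.5,&\omega_c<\omega\le1.705 .\end{cases}
$$
In the first range, $0\le\chi\le0.388$.

*First harmonic.* In the last two ranges, $\nu_1\ge0$ by (8). In the first range, (4) gives
$$
\mathcal C(\omega)\ge0.92\sin(\chi+0.04)-0.003\ge0.89\chi+0.032>0.78\,\chi(1.53-\chi).
$$
The last inequality holds because the difference is a quadratic with negative discriminant. Since $r>3/2$, we get $\operatorname{Im}h_1>1.17\chi$.

Write $h_1-1=(\beta+i)\operatorname{Im}h_1$, where $\beta\le0.8$ by (8). Then
$$
\nu_1+\tfrac65|h_1-1|^2\ge\operatorname{Im}h_1\,\big[q-\beta+1.404\,\chi(1+\beta^2)\big].
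$$
The bracket decreases in $\beta$ for $\beta\le0.8$. At $\beta=0.8$, it equals $(1.404\cdot1.64-2.3)\chi\ge0$.

*Second harmonic.* Since $\rho$ is non-increasing, $|h_2|\le r_c\rho(\omega_c)/\omega\le1.574/\omega$. By (5),
$$
1-\nu_2=|h_2|(\sin\theta+q\cos\theta),\qquad \theta=\pi-2\omega-\varepsilon(2\omega).
$$
So it suffices to show that $\sin\theta+q\cos\theta<\omega/1.574$.

In the last two ranges, $|\varepsilon|\le0.04$, so $-0.31\le\theta\le0.122$. The left side is then at most $0.922$, and the right side exceeds $0.97$.

In the first range, $|\varepsilon|\le0.03$, so $0<\theta\le\theta_\chi:=0.112+2\chi\le0.888$. The left side increases with $\theta$ on $[0,0.888]$. It therefore suffices to show that
$$
\Psi(\chi)=\sin\theta_\chi+(0.8-2.3\chi)\cos\theta_\chi-\frac{1.53-\chi}{1.574}<0 .
$$
The quadratic $(0.8-2.3\chi)\theta_\chi$ is at most $0.1876$. Hence
$$
\Psi'(\chi)=\frac1{1.574}-0.3\cos\theta_\chi-2q\sin\theta_\chi\ge-0.04 .
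$$
Since $\Psi(0.3)<-0.04$ and $\Psi(0.388)<-0.008$, the function $\Psi$ is negative on $[0,0.3]$ and on $[0.3,0.388]$.

*Higher harmonics.* Put $H=(r/\omega)\sqrt{1+q^2}$ and $\phi_k=k\omega-\arctan q$. Then
$$
1-\nu_k=H\,\mathbf E\sin(\phi_k+k\omega X)=H\big(c(k\omega)\sin\phi_k+d(k\omega)\cos\phi_k\big).
$$
We have $1.705\sqrt{1+q^2}\le1.5\,\omega$. On the first range, this follows from convexity and the two end values. On the other two ranges, it follows from the value at $\omega=1.53$. So $H\le1.5$, and $\nu_k\ge-0.5$ for all $k$.

The angles $\phi_3$ and $\phi_4$ increase with $\omega$, and
$$
3.51\le\phi_3\le4.66,\qquad 4.65\le\phi_4\le6.36 .
$$
By (5), $|\varepsilon(3\omega)|\le0.31$. So $\sin(\phi_3+\varepsilon(3\omega))<0$, and $\nu_3\ge1$.

By (4), $-0.134\le c(4\omega)\le1$ and $|d(4\omega)|\le0.207$. Also $\sin\phi_4\le0.08$. Hence $1-\nu_4\le1.5\,(0.134+0.207)<0.52$. ∎

### Proof of Proposition 2

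By Results III and IV, $1.142<\omega\le r<1.705$, and by Result I, $r>3/2$. Use the multiplier of Result V in (16). The coefficient of $A_1$ is non-negative and all the others are positive. So $x_k=0$ for $k\ge2$, and then $y_k=0$ for $k\ge2$ by (15).

Comparing the second Fourier coefficients in $x'=xy'$ now gives $x_1y_1=0$. So $y$ is constant, and $x_0=1$ gives $y\equiv0$. This contradicts our assumption. ∎
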